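# On the Capacity of the Segmented Deletion Channel with Fixed Block Length and Rare Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The segmented deletion channel is studied for a fixed block length $\ell\ge2$. Each block independently loses one uniformly chosen bit with probability $p$. As $d=p/\ell\to0$, the capacity is shown to be
$$1+d\log d-K_1d+B_\ell d^2+\Theta\Big(d^{5/2}\big/\sqrt{\log(1/d)}\Big),$$
where the last term is positive and its implied constants depend on $\ell$. An expansion in integer powers of $d$ and $\log d$ can therefore be carried to second order and no further. Stationary inputs attain the first four terms but miss the last one, which comes from a periodic input bias that the deletions hide from the receiver.

## I. Introduction

Fix an integer $\ell\ge1$ and $p\in[0,1]$. The segmented deletion channel cuts an input of $n=s\ell$ bits into $s$ blocks of length $\ell$. Independently for each block,

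- with probability $p$, one uniformly chosen bit is removed;
- with probability $1-p$, the block is delivered intact.

The output $Y$ is the concatenation of the results, with no block boundaries marked. Each bit is thus deleted with probability $d=p/\ell$. By Dobrushin's theorem [2], the capacity is
$$C=\lim_{s\to\infty}\frac1n\max_{X^n}I(X^n;Y).$$

The model is due to Liu and Mitzenmacher [3]. Wang, Duman and Aktas [4] bounded $C$ by means of side information and studied its behavior at small deletion rates. Mirghasemi and Tchamkerten [1] also allowed duplications and derived analytical bounds. For deletions alone and $p=O(1/\ell)$, their Corollary 1(ii) gives the lower bound
$$1+d\log d-K_1d+O(\ell^{-3}),\qquad K_1=\log(2e)-\sum_{r\ge1}2^{-r-1}r\log r\simeq1.154 .$$
They point out that these three terms also begin the expansion for the i.i.d. deletion channel, which is the case $\ell=1$. For that channel, Kanoria and Montanari [5] proved that
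$$C=1+d\log d-K_1d+A_2d^2+O(d^{3-\epsilon})\qquad(\ell=1)\tag{1}$$
for every $\epsilon>0$, with $A_2\simeq1.678$, and that a stationary input attains (1). The $d\log d$ term was also found in [6].

In this paper we determine how far the expansion continues when $\ell\ge2$ is fixed and $p\to0$. We obtain the quadratic term, which to our knowledge was not known. We then show that the analogue of (1) is false, and we find the exact order of the remainder. Duplications are not treated, and no uniformity in $\ell$ is claimed.

Several ingredients come from earlier work. From [5] we take the expression of the rate through the ambiguity of the deletion pattern, and the tilt of the runlengths. Our converse inverts the i.i.d. deletion channel on subword statistics, as is done in trace reconstruction [7], [8, Lemma 1]. Our periodic bias resembles a watermark [9], but is designed to be invisible to the receiver. Its amplitude follows the square-root scaling of covert communication [10].

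We use the following notation. The symbol $\log$ denotes the binary logarithm, and $\Lambda=\ln(1/d)$. The length of a word $x$ is $|x|$, its prefix of length $w$ is $x^w$, and $T$ is the shift, $(Tx)_i=x_{i+1}$. The law of independent uniform bits is $\mu$, expectation under it is $\mu(\cdot)$, and $\|\cdot\|$ is the norm of $L^2(\mu)$. Relative entropy is written $\mathrm{KL}$. Implied constants depend only on $\ell$, except in $O_d(\cdot)$, where they may also depend on $d$. We write $\tilde O(t)$ for $O(t\Lambda^c)$ with some constant $c$.

Section II states the results and Section III proves them. One combinatorial lemma is proved in the appendix.

## II. Main Results

Let $\varphi(r)=r\ln r$, with $\varphi(0)=0$, and put
$$\kappa=\sum_{r\ge1}2^{-r-1}\varphi(r),\qquad \sigma^2=\sum_{r\ge1}2^{-r-1}\big(\varphi(r)-\kappa r\big)^2 .$$

Call a set of positions *admissible* if it meets each block at most once. Let $x$ be a word made of whole blocks and let $D$ be admissible. Denote by $\mathcal N(x,D)$ the number of admissible sets whose deletion from $x$ gives the same word as the deletion of $D$. With $\lambda_i$ the length of the run of $x$ containing position $i$, define
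$$\Psi_2(x)=\sum_{\substack{i<j\\ \{i,j\}\text{ admissible}}}\ln\frac{\mathcal N(x,\{i,j\})}{\lambda_i\lambda_j},\qquad \gamma_\ell=\lim_{s\to\infty}\frac{\mu(\Psi_2(x^n))}{n}.$$
The limit is shown to exist in Section III-A. Finally, set
$$\bar C=1+d\log d-K_1d+B_\ell d^2,\qquad B_\ell=\Big(\frac{\ell+\sigma^2}{2}+\gamma_\ell\Big)\log e .$$

**Theorem 1.** *For every fixed $\ell\ge2$ there are constants $c_1,c_2,d_0>0$ such that, for $0<d<d_0$,*
$$c_1\frac{d^{5/2}}{\sqrt{\log(1/d)}}\;\le\;C-\bar C\;\le\;c_2\frac{d^{5/2}}{\sqrt{\log(1/d)}} .$$

Let $C_{\rm st}$ be the supremum of $\limsup_s I(X^n;Y)/n$ over stationary binary processes, that is, processes whose law is invariant under a shift by one bit. This class includes stationary Markov inputs of every order and the input used in [5].

**Theorem 2.** *For every fixed $\ell\ge2$, as $d\to0$, we have $C_{\rm st}=\bar C+\tilde O(d^3)$.*

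**Corollary 1.** *Fix $\ell\ge2$ and let $d\to0$.*

*i. Stationary inputs do not achieve capacity: $C-C_{\rm st}=\Theta\big(d^{5/2}/\sqrt{\log(1/d)}\big)$.*

*ii. No finite linear combination of terms $d^j\log^k(1/d)$, with $j$ an integer and $k$ real, equals $C+o\big(d^{5/2}/\sqrt{\log(1/d)}\big)$.*

Informally, the remainder arises as follows. Two deletions cannot share a block. At order $d^2$, the ambiguity of the deletion pattern therefore depends on where the runs lie relative to the block boundaries. A bias $\beta$ toward favorable positions earns about $d^2\beta$ per bit.

If the bias were fully visible, it would cost about $\beta^2$ in output entropy. However, a burst of $M$ bits with bias $M^{-1/2}$ can have a bounded likelihood ratio, which can be chosen so that its average over the $\ell$ phases is nearly constant. The surrounding deletions perform this averaging, with an error exponentially small in $dM$. Taking $M$ of order $\Lambda/d$ gives the lower bound. The upper bound shows that no nearly optimal input can hide a bias of larger order.

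## III. Proofs

From now on $\ell\ge2$ is fixed, $d$ is small, and entropies are in nats. End effects contribute $O_d(\ln n)$ to sums over the input, uniformly over input laws. We take $n$ so large, given $d$, that they are below $d^{10}n$, and we absorb them in the error terms. Where needed, the input is continued beyond position $n$ by independent uniform bits.

We repeatedly use the variational inequality
$$\nu(\Phi)\le \mathrm{KL}(\nu\|\mu)+\ln\mu(e^{\Phi}).\tag{2}$$

### A. A decomposition of the rate

Let $D$ be the random set of deleted positions and $D_1$ its part in the first block. Admissible sets of equal size are equally likely. Hence, for a fixed input $x$,
$$\Psi(x):=H(D\mid Y)=\mathbb E\ln\mathcal N(x,D).$$
Given $D_1$, knowing $Y$ is equivalent to knowing the output of the later blocks. The chain rule then gives
$$\psi(x):=H(D_1\mid Y)=\Psi(x)-\Psi(T^\ell x).$$

For $w$ a multiple of $\ell$, define
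$$f_w(x)=\varphi(r)-\varphi(r-1),\qquad g_w(x)=\Psi_2(x^w)-\Psi_2(T^\ell (x^w)),$$
where $r$ is the minimum of $w$ and the first runlength of $x$. Put $R=\ell+3$ and $\omega=(0^R1^R)^{50}$.

**Lemma 1.** *If $x^w$ contains $\omega$ as a contiguous subword and $dw\le1/2$, then*
$$\psi(x)=d\sum_{a=0}^{\ell-1}f_w(T^ax)+d^2g_w(x)+O(w^6d^3\Lambda).$$

*Proof.* We first show that $\psi(x)=\psi(x^w)+O(w^3d^3\Lambda)$. Let $Y_w$ be the output of the first $w$ bits, and let $\mathcal E$ be the event that at most two of them are deleted. Then $\Pr(\mathcal E^c)\le(dw)^3$.

Revealing whether $\mathcal E$ occurred changes a conditional entropy by at most the entropy of its indicator. Moreover, $D_1$ takes only $\ell+1$ values. So conditioning on $\mathcal E$ changes each of $H(D_1\mid Y)$ and $H(D_1\mid Y_w)$ by $O(w^3d^3\Lambda)$, and it suffices to prove
$$H(D_1\mid Y,\mathcal E)=H(D_1\mid Y_w,\mathcal E).\tag{3}$$

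Fix an output $y$. Let $\mathcal A$ be the set of patterns in $\mathcal E$ that produce $y$, and fix $D\in\mathcal A$. The occurrence of $\omega$ contains $33R$ consecutive positions outside $D$. Choose a multiple $t$ of $\ell$ such that $(t-15R,t+15R]$ lies among them.

For $D'\in\mathcal A$, consider the drift $|D'\cap[1,i]|-|D\cap[1,i]|$. It is nondecreasing for $i$ in this interval. If it is nonzero at $t$, it is nonzero throughout one half of the interval. That half contains $4R$ consecutive positions outside $D\cup D'$, on which the drift is a constant in $\{\pm1,\pm2\}$. Both patterns produce $y$, so $x$ has period $1$ or $2$ on those positions. No subword of $\omega$ of length $4R$ has such a period.

Hence all patterns in $\mathcal A$ have the same number of deletions in $[1,t]$. Since $t$ is a block boundary, $\mathcal A$ is the product of a set of patterns up to $t$ and a set of patterns after $t$. The posterior law is uniform on this product. The first factor determines $D_1$, while the second factor and $y$ determine $Y_w$. Therefore
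$$H(D_1\mid Y,\mathcal E)=H(D_1\mid Y,Y_w,\mathcal E).$$
The blocks after position $w$ are treated independently of the earlier ones, so (3) follows.

Now let $z$ be a word of whole blocks with $|z|\le w$. The identity
$$\ln\mathcal N(z,D)=\sum_{i\in D}\ln\lambda_i+\sum_{\{i,j\}\subset D}\ln\frac{\mathcal N(z,\{i,j\})}{\lambda_i\lambda_j}$$
holds when $|D|\le2$, and both sides are always $O(w^3)$. Taking expectations,
$$\Psi(z)=d\sum_{\text{runs of }z}\varphi(\text{runlength})+d^2\Psi_2(z)+O(w^6d^3).$$
Apply this to $x^w$ and $T^\ell (x^w)$ and subtract. The runs meeting the first block end before position $w$, so the linear term is the one claimed. ∎

Let $x^{(j)}$ be $x$ with its $j$-th bit removed, and define
$$h_w(x)=-f_w(x)+\sum_{j=2}^{w}\big[f_w(x^{(j)})-f_w(x)\big],\qquad b_w=g_w-\sum_{a=0}^{\ell-1}h_w\circ T^a .$$
Each of $f_w,g_w,h_w,b_w$ is $O(w^3)$ and depends only on the first $w+\ell$ bits.

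Once $x^w$ contains $\omega$, none of these four values changes when $w$ is increased. For $f_w$ and $h_w\circ T^a$ this is immediate. For $g_w$, apply Lemma 1 with two values of $w$ and let $d\to0$.

Under $\mu$, the word $x^w$ avoids $\omega$ with probability exponentially small in $w$. The four functions therefore converge in $L^2(\mu)$, exponentially fast, to limits $f_\infty,g_\infty,h_\infty,b_\infty$. Telescoping gives $\mu(\Psi_2(x^n))=\sum_{j=1}^s\mu(g_{j\ell})$, so $\gamma_\ell$ exists and equals $\mu(g_\infty)/\ell$. Also $\mu(f_\infty)=\kappa$. Removing a fixed position preserves $\mu$, so $\mu(h_w)=-\mu(f_w)$.

Choose a multiple $W$ of $\ell$, of order $\Lambda$, so large that all these exponentially small quantities are $O(d^{10})$. Write $f,g,h,b$ for the functions with index $W$. Then
$$\mu(f)=\kappa+O(d^{10}),\qquad \mu(b)=\ell(\gamma_\ell+\kappa)+O(d^{10}).\tag{4}$$

For every finite set $A$ of shifts,
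$$\Big\|\sum_{i\in A}\big(b\circ T^i-\mu(b)\big)\Big\|=O\big(\sqrt{|A|}\big).\tag{5}$$
Indeed, write $b$ as $b_\ell$ plus the increments $b_{w+\ell}-b_w$. Shifts of one increment that are at least $w+2\ell$ apart are independent. That increment therefore contributes $O(\sqrt{w|A|}\,\|b_{w+\ell}-b_w\|)$, which is summable in $w$.

For a word $z$ and a random input $X$, define
$$F(z)=\sum_{i=0}^{|z|-W}\big(f(T^iz)-\mu(f)\big),\qquad \beta=\frac1s\sum_{j=0}^{s-1}\mathbb E\,b(T^{\ell j}X)-\mu(b),$$
$$\delta=\frac1n\sum_m\Pr(|Y|=m)\,\mathrm{KL}\big(P_{Y\mid |Y|=m}\,\|\,\mu\big).$$
Thus $\beta$ measures the bias of the input relative to the block boundaries, and $\delta$ is the entropy deficit of the output. Let $\rho$ be the average over $j$ of the probability that the first $W$ bits of $T^{\ell j}X$ avoid $\omega$.

**Lemma 2.** *For every input,*
$$\frac{I(X;Y)}n=\bar C\ln2+\Big[\frac dn\mathbb EF(Y)-\delta-\frac{\sigma^2d^2}2\Big]+\frac{d^2\beta}{\ell}+\tilde O(d^3+d\rho).\tag{6}$$

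*Proof.* Since $Y$ is a function of $(X,D)$, we have $H(Y\mid X)=H(D)-\mathbb E\Psi(X)$. Moreover,
$$H(Y)=n(1-d)\ln2-n\delta+O(\ln n),\qquad \frac{H(D)}n=-d\ln d+d-\frac{\ell d^2}2+O(d^3).$$

Write $\Psi(X)=\sum_j\psi(T^{\ell j}X)$. Apply Lemma 1 to the terms whose window contains $\omega$. For the other terms, both $\psi\le H(D_1)$ and its approximation are $\tilde O(d)$. Thus
$$\mathbb E\Psi(X)=d\sum_i\mathbb Ef(T^iX)+d^2\sum_j\mathbb Eg(T^{\ell j}X)+n\,\tilde O(d^3+d\rho).$$

Next, index each term of $\sum_if(T^iY)$ by the input position of its first bit. Among $W+1$ consecutive input positions, two or more are deleted with probability $\tilde O(d^2)$. A specified one is the only deletion with probability $d+\tilde O(d^2)$. By the definition of $h$,
$$\mathbb EF(Y)+n(1-d)\mu(f)=\sum_i\mathbb E\big[f(T^iX)+d\,h(T^iX)\big]+n\,\tilde O(d^2).$$
Combining the last two displays with (4) gives
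$$\frac{\mathbb E\Psi(X)}n=\kappa d+\gamma_\ell d^2+\frac dn\mathbb EF(Y)+\frac{d^2\beta}\ell+\tilde O(d^3+d\rho).$$
Since $K_1\ln2=\ln2+1-\kappa$, this proves (6). ∎

**Lemma 3.** *For $\theta\in\{d,2d\}$ and every $m$,*
$$\ln\mu\big(e^{\theta F(x^m)}\big)\le m\Big(\frac{\theta^2\sigma^2}2+O(d^3)\Big)+O_d(1).\tag{7}$$
*For $m\le d^{-2}$, the variable $F=F(x^m)$ satisfies*
$$\mu(F^2)=m\sigma^2+\tilde O(1),\qquad \mu(F^3)=\tilde O(m),\qquad \mu(F^4)=\tilde O(m^2).\tag{8}$$

*Proof.* Let $\varphi_W$ agree with $\varphi$ up to $W$ and continue linearly with slope $\varphi(W)-\varphi(W-1)$. Put $\xi(r)=\varphi_W(r)-r\mu(f)$. Then $F(z)$ is the sum of $\xi$ over the runlengths of $z$, up to $O_d(1)$. We have
$$\sum_r2^{-r}\xi(r)=0,\qquad\sum_r2^{-r}\xi(r)^2=2\sigma^2+O(d^{9}),\qquad \xi(r)=O\big(r\ln(2\min\{r,W\})\big).$$

For $0\le\alpha=O(d^2)$, Taylor's formula gives
$$\sum_r2^{-r}e^{\theta\xi(r)-\alpha r}=1-2\alpha+\theta^2\sigma^2+O(d^3).$$
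This is at most $1$ for some $\alpha=\theta^2\sigma^2/2+O(d^3)$. For that $\alpha$, the sum of $\prod_j2^{-r_j}e^{\theta\xi(r_j)-\alpha r_j}$ over the compositions $(r_j)$ of $m$ is a renewal probability, and so is at most $1$. Each composition corresponds to two words, which proves (7).

The summands of $F$ are centered, are $\tilde O(1)$, and depend on windows of $W$ bits. Expanding the powers gives the last two estimates in (8). It also gives $\mu(F^2)=m\sigma_W^2+\tilde O(1)$ for all $m$, for some number $\sigma_W^2$. Apply Wald's second identity to the independent runlengths, stopped when they cover $m$ bits, and let $m\to\infty$. This identifies $\sigma_W^2=\frac12\sum_r2^{-r}\xi(r)^2$. ∎

### B. Proof of Theorem 1

#### 1) Lower bound

For a finite nonempty $S\subset\mathbb Z$, let $\chi_S(x)=\prod_{i\in S}(-1)^{x_i}$. On two-sided sequences, define
$$\hat b_w(S)=\sum_{j\in\mathbb Z}\mu\big(\chi_S\cdot b_w\circ T^{\ell j}\big),\qquad w\le\infty .$$
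For finite $w$, only $O(w)$ terms are nonzero. The exponential convergence of $b_w$ then shows that the series for $w=\infty$ converges absolutely and that $\hat b_w(S)\to\hat b_\infty(S)$. Clearly $\hat b_w(S+\ell)=\hat b_w(S)$.

**Lemma 4.** *There is a set $S$, depending only on $\ell$, with $\hat b_\infty(S)>\hat b_\infty(S+1)$.*

The proof is in the appendix. Fix such an $S$.

*The input.* Put $\vartheta=(2+\cos(\pi/\ell))/3<1$, and let $M$ be the least multiple of $\ell$ with
$$(1-\vartheta^2)\,dM\ge2\Lambda .$$
Let $\tau(t)=\max\{0,\frac16-|t-\frac12|\}$ and $\tau_i=M^{-1/2}\tau(i/M)$. On $\{0,1\}^M$ define
$$G_a=\sum_{i\equiv a\ (\mathrm{mod}\ \ell)}\tau_i\,\chi_{S+i},\qquad v=\frac{\sin G_0-\sin G_1}8 .$$
Under $\mu$, the $\chi_{S+i}$ are independent symmetric signs, because each involves a bit to the right of all earlier ones. So $\mu(v)=0$.

Let $u$ be $dF\cdot\mathbf 1\{|dF|\le1/4\}$ minus its mean under $\mu$. Changing one bit changes $F$ by $\tilde O(1)$, so McDiarmid's inequality gives
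$$\|u-dF\|\le d^{10}.\tag{9}$$

Take $n$ divisible by $M$. The input consists of independent *frames* of $M$ bits, each with density $1+u+v\in[\frac14,2]$ with respect to $\mu$. Since the density is bounded, $\rho=O(d^{10})$.

*The bias.* Expand
$$\sin G_a=\operatorname{Im}\prod_{i\equiv a}\big(\cos\tau_i+\sqrt{-1}\,\chi_{S+i}\sin\tau_i\big).$$
In a product $\prod_{i\in A}\chi_{S+i}$, the leftmost and rightmost bits do not cancel. The product is therefore orthogonal to $b\circ T^{\ell j}$ unless every $S+i$ with $i\in A$ lies in the window of that function. For each $j$, the terms with $|A|\ge3$ thus contribute $\tilde O(M^{-3/2})$. Summing over $j$,
$$\sum_j\mu\big(\sin G_a\cdot b\circ T^{\ell j}\big)=\hat b_W(S+a)\prod_{i\equiv a}\cos\tau_i\sum_{i\equiv a}\tan\tau_i+\tilde O(M^{-1/2}).$$
As $d\to0$, the right-hand side is $(\alpha_0\hat b_\infty(S+a)+o(1))\sqrt M$, where
$$\alpha_0=\frac1\ell\Big(\int\tau\Big)\exp\Big(-\frac1{2\ell}\int\tau^2\Big)>0 .$$

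By (9), the conditional mean of $u$ given $O(W)$ bits has norm $\tilde O(d)$, because only $\tilde O(1)$ terms of $F$ involve those bits. The function $v$ does not involve bits near the ends of a frame. In particular, the bits within distance $2W$ of a frame boundary are uniform up to total variation $\tilde O(d)$.

So $u$ and the frame boundaries together contribute $\tilde O(d)$ to $\beta$. Lemma 4 now yields
$$\beta\ge c/\sqrt M\qquad\text{for some constant }c>0.\tag{10}$$

*The output.* The next lemma says that $v$ almost disappears in the channel.

**Lemma 5.** *Condition on a frame suffering exactly $k\le\Lambda^2$ deletions. Its output has density $1+dF+\zeta$ with respect to $\mu$ on $\{0,1\}^{M-k}$, where $\|\zeta\|=\tilde O(d)+O(\vartheta^k)$.*

*Proof.* Put $m=M-k$. The density at $y$ is $1+\mathbb E\,u(Z)+\mathbb E\,v(Z)$, where $Z$ is obtained from $y$ by inserting $k$ uniform bits so that they occupy a uniformly chosen admissible set.

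For every such set, $|F(Z)-F(y)|=\tilde O(1)$, and $Z$ is uniform when $y$ is. With (9), this gives
$$\|\mathbb E\,u(Z)-dF(y)\|=\tilde O(d).\tag{11}$$

To treat $v$, we instead draw the $k$ insertion points independently and uniformly from the $m+1$ gaps of $y$. Under either rule, the points are at mutual distance at least $\ell$ with probability $1-O(k^2/M)$. Given this event, their set has the same uniform law under both rules. The replacement therefore changes $\mathbb E\,v(Z)$ by $\tilde O(d)$ for every $y$.

Call a point *outer* if it lies among the first or last $\lfloor m/4\rfloor$ gaps. Condition on the number $k'$ of outer points and on the locations of the other points. Let $Z'$ be $y$ with only those other insertions performed. If $y$ is uniform, so is $Z'$. The number $k_1$ of outer points on the left is binomial with parameters $(k',1/2)$, and is independent of $Z'$.

The weights $\tau_i$ vanish outside the middle third of the frame. The outer insertions therefore only shift the bits on which $G_a$ depends:
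$$G_a(Z)=\sum_{i\equiv a-k_1}\tau_{i+k_1}\,\chi_{S+i}(Z').$$
The characters are orthonormal and $|\tau_{i+k_1}-\tau_i|\le kM^{-3/2}$. Hence
$$\|G_a(Z)-G_{a-k_1}(Z')\|\le k/M .$$
Up to $O(k/M)$ in norm, $8v(Z)$ thus equals $\sin G_{-k_1}(Z')-\sin G_{1-k_1}(Z')$.

This expression would average to zero if $k_1$ were uniform modulo $\ell$. By Fourier inversion, each residue of $k_1$ has probability within $\cos(\pi/\ell)^{k'}$ of $1/\ell$, with the convention $0^0=1$. Each point is outer with probability at least $1/3$, so $\mathbb E\cos(\pi/\ell)^{k'}\le\vartheta^k$. Averaging over the conditioning and the inserted bits cannot increase the norm. Therefore $\|\mathbb E\,v(Z)\|=\tilde O(d)+O(\vartheta^k)$. ∎

Write $\phi=dF+\zeta$, so that $|\phi|\le1$ and $\mu(\phi)=0$. For $t\ge-1$,
$$(1+t)\ln(1+t)\le t+\frac{t^2}2-\frac{t^3}6+\frac{t^4}3 .$$
The output law $P_k$ in Lemma 5 therefore satisfies
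$$d\,P_k(F)-\mathrm{KL}(P_k\|\mu)\ge\frac{d^2}2\mu(F^2)-\frac12\|\zeta\|^2+\frac16\mu(\phi^3)-\frac13\mu(\phi^4).$$
Both $dF$ and $\zeta$ are $\tilde O(1)$ pointwise. By (8) and the Cauchy–Schwarz inequality, the last two terms are $\tilde O(d^2+\|\zeta\|^2)$. Thus
$$d\,P_k(F)-\mathrm{KL}(P_k\|\mu)\ge\tfrac12\sigma^2d^2M-\tilde O(d^2+\|\zeta\|^2).\tag{12}$$

The number $k$ is binomial with mean $dM$, so
$$\mathbb E\,\vartheta^{2k}\le e^{-(1-\vartheta^2)dM}\le d^2 .$$
The event $k>\Lambda^2$ has probability at most $d^{10}$, and on it the left-hand side of (12) is $\tilde O(1)$. Averaged over $k$, that left-hand side is at least $\frac12\sigma^2d^2M-\tilde O(d^2)$.

It remains to join the frames. Conditioning on the deletion count of every frame can only lower the output entropy. So $n\delta$ is at most the sum over frames of $\mathbb E\,\mathrm{KL}(P_k\|\mu)$.

Also, $F(Y)$ is the sum of $F$ over the frame outputs, plus fewer than $W$ terms at each frame boundary. These extra terms have mean $\tilde O(d)$. Indeed, the input near the boundary is uniform up to total variation $\tilde O(d)$, and a deletion occurs there with probability $\tilde O(d)$.

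Dividing by $M$, we find that the bracket in (6) is at least $-\tilde O(d^3)$. With (10), this gives
$$(C-\bar C)\ln2\ge\frac{c\,d^2}{\ell\sqrt M}-\tilde O(d^3).$$
Since $M=\Theta(\Lambda/d)$, the lower bound follows.

#### 2) Upper bound

We may restrict attention to inputs with $I(X;Y)/n\ge\bar C\ln2$. By (2) and (7),
$$\frac\theta n\mathbb EF(Y)-\delta\le\frac{\theta^2\sigma^2}2+O(d^3),\qquad\theta\in\{d,2d\}.\tag{13}$$
In particular, the bracket in (6) is at most $O(d^3)$. We must bound $\rho$ and $\beta$.

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Let $\nu$ be the law of the input read from position $J$ onward. Let $\nu'$ be the law of the output produced by these positions, conditioned on $J\notin D$. A subscript $N$ denotes the marginal on the first $N$ bits. For $N\le d^{-2}$,
$$\mathrm{KL}(\nu'_N\|\mu)\le2N\delta+d^{10}.\tag{14}$$

To see this, condition on $|Y|=m$ and split the length-$N$ windows of $Y$ into $N$ classes of disjoint windows. Relative entropy with respect to a product measure is superadditive. The divergences of all the windows therefore sum to at most $N\,\mathrm{KL}(P_{Y\mid|Y|=m}\|\mu)$. Up to end effects, $\nu'_N$ is the mixture of these window laws with weights $\Pr(|Y|=m)/(n(1-d))$. Convexity gives (14).

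A window of $N$ input bits escapes deletion with probability at least $(1-p)^{N/\ell+2}\ge\frac12e^{-2dN}$. Apply (2) under $\nu'$ to an indicator function. For every event $\mathcal B$ determined by the first $N$ bits, we get
$$\nu(\mathcal B)\le4e^{2dN}\big(\mu(\mathcal B)+N\delta+d^{10}\big).\tag{15}$$

Taking $N=W$ gives $\rho=\tilde O(\delta+d^{10})$. Now use (13) with $\theta=2d$, and the trivial bound $\beta=\tilde O(1)$, in (6). We obtain $0\le-\delta/2+\tilde O(d^2+d\delta)$. Hence
$$\delta=\tilde O(d^2),\qquad\rho=\tilde O(d^2),\qquad \frac{I(X;Y)}n\le\bar C\ln2+\frac{d^2\beta}\ell+\tilde O(d^3).\tag{16}$$

From here on, let $N=\lfloor\Lambda/(100d)\rfloor$. Windows of this length typically contain many deletions. Nevertheless, the input seen from a random position must be nearly uniform on them.

**Lemma 6.** *If $\Phi$ depends on the first $N$ bits and $|\Phi|\le1$, then $|\nu(\Phi)-\mu(\Phi)|\le d^{0.4}$.*

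*Proof.* Let $\nu''$ be the output law of the i.i.d. deletion channel with deletion probability $d$ and input law $\nu$. Within one block, the segmented and i.i.d. deletion patterns can be coupled to agree with probability $1-O(d^2)$. The first $2N$ output bits of the segmented channel come from $O(N)$ blocks. So $\nu''_{2N}$ and $\nu'_{2N}$ are within total variation $O(Nd^2+d)$.

By (14), (16) and Pinsker's inequality, $\nu''_{2N}$ is then within total variation $\tilde O(d^{1/2})$ of uniform.

We undo the i.i.d. channel by deleting with the negative "probability" $t=-d/(1-d)$. Define
$$\Phi^*(y)=\sum_{i_1<\dots<i_N}(1-t)^N\,t^{\,i_N-N}\,\Phi(y_{i_1},\dots,y_{i_N}).$$
The weights sum to $1$, so $\mu(\Phi^*)=\mu(\Phi)$. Their absolute values sum to $(1-2d)^{-N}\le d^{-0.03}$. The terms with $i_N>2N$ have total absolute weight at most
$$(1-t)^N\sum_{j>N}2^{N+j}|t|^j\le d^{10}.$$

Moreover, $\nu''(\Phi^*)=\nu(\Phi)$. To check this, fix the input and group the terms by the $N$ input positions at which $\Phi$ is evaluated. Each selected position contributes the factor $(1-d)(1-t)=1$. Each unselected position before the last selected one is either deleted or skipped, and contributes $d+(1-d)t=0$. Only the selection $1,\dots,N$ remains.

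Consequently,
$$|\nu(\Phi)-\mu(\Phi)|=|\nu''(\Phi^*)-\mu(\Phi^*)|\le d^{-0.03}\,\tilde O(d^{1/2})+2d^{10}\le d^{0.4}.\qquad∎$$

Let $N'=\lfloor N/(2\ell)\rfloor$ and
$$\Gamma(x)=\max_{0\le a<\ell}\Big|\sum_{j=0}^{N'-1}\big(b(T^{a+\ell j}x)-\mu(b)\big)\Big| .$$
This function depends on the first $N$ bits and is $\tilde O(N)$. Whatever the value of $J$, one choice of $a$ aligns the sum with the blocks. Hence $N'\beta\le\nu(\Gamma)+d^{10}$.

By (5), $\mu(\Gamma)=O(\sqrt N)$. Put $Q=d^{-0.1}\sqrt N$. Changing one bit changes $\Gamma$ by $\tilde O(1)$, so McDiarmid's inequality gives $\mu(\Gamma>Q)\le d^{10}$. Then (15) and (16) give $\nu(\Gamma>Q)\le d^{0.9}$. Applying Lemma 6 to $\min\{\Gamma,Q\}/Q$, we conclude that
$$\nu(\Gamma)\le\mu(\Gamma)+Qd^{0.4}+\tilde O(N)\,d^{0.9}=O(\sqrt N).$$
Thus $\beta\le O(N^{-1/2})=O(\sqrt{d/\Lambda})$. Substituting in (16) completes the proof of Theorem 1. ∎

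### C. Proof of Theorem 2

For the upper bound we may again assume $I(X;Y)/n\ge\bar C\ln2$, so that (16) holds. A stationary input has $\beta=\nu(b)-\mu(b)+O(d^{10})$. On the first $W+\ell$ bits, $\nu$ and $\nu'$ are within total variation $\tilde O(d)$, the probability of a deletion there. By (14), (16) and Pinsker's inequality, so are $\nu'$ and $\mu$. Hence $\beta=\tilde O(d)$, and (16) gives $C_{\rm st}\le\bar C+\tilde O(d^3)$.

For the lower bound, use independent frames with density $1+u$, shifted by an offset uniform on $\{0,\dots,M-1\}$. This process is stationary. Mutual information is concave in the input law, so it suffices to treat each fixed offset. As before, $\beta=\tilde O(d)$ and $\rho=O(d^{10})$.

To bound $\delta$, condition on the whole pattern $D$. This makes the frame outputs independent even when the frames are not aligned with the blocks. Estimate (11) holds for each fixed pattern with at most $\Lambda^2$ deletions in the frame. Thus (12) holds with $\|\zeta\|=\tilde O(d)$. Joining the frames as before, the bracket in (6) is at least $-\tilde O(d^3)$. ∎

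### D. Proof of Corollary 1

i. Subtract the estimate of Theorem 2 from that of Theorem 1.

ii. The difference between such a combination and $\bar C$ is either zero or asymptotic to a nonzero multiple of $d^j\log^k(1/d)$ with $j$ an integer. It cannot have the order that Theorem 1 requires. ∎

## Appendix

*Proof of Lemma 4.* The map $a\mapsto\hat b_\infty(S+a)$ is periodic, so it suffices to find an $S$ for which it is not constant. A translate of that $S$ then gives the strict inequality.

The contribution of $h_\infty$ to $\hat b_\infty(S)$ is a sum over all shifts, so it is translation invariant. Let $\hat g(S)$ be the contribution of $g_\infty$. Suppose, for a contradiction, that $\hat g(S+1)=\hat g(S)$ for all $S$.

Let $x^{\oplus i}$ be $x$ with bit $i$ flipped, and put
$$\partial_i(x)=\sum_{j\in\mathbb Z}\big[g_\infty(T^{\ell j}x)-g_\infty(T^{\ell j}x^{\oplus i})\big].$$
The terms vanish for $\ell j\ge i$, and their norms decay exponentially as $j\to-\infty$. So the series converges in $L^2(\mu)$. Its coefficient on $\chi_S$ is $2\hat g(S)$ if $i\in S$, and zero otherwise. Our assumption therefore implies
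$$\partial_1=\partial_0\circ T\qquad\mu\text{-almost everywhere}.\tag{17}$$

Let $z=\omega\,0^L1^L\,\omega$ with $L$ large. Consider the event that $x$ contains $0^\ell z1^\ell$, with the first bit of the run $1^L$ at position $i$. This event has positive probability. Let $\tilde z$ be the shortest subword of $x$ that consists of whole blocks and covers $z$. Let $\tilde z'$ be $\tilde z$ with bit $i$ flipped.

On this event, the blocks before $\tilde z$ contribute nothing to $\partial_i$, because the first copy of $\omega$ fixes the value of $g_\infty$ before position $i$ is reached. Because of the second copy, the remaining terms can be computed inside $\tilde z$. They telescope, giving
$$\partial_i(x)=\Psi_2(\tilde z)-\Psi_2(\tilde z').$$

Both words have all their runlengths $r_j$ at least $\ell+3$. Two deletions cannot erase such a run. So two pairs of deletions give the same output exactly when they hit the same runs, counted with multiplicity.

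Let $\eta$ be the $\ell$-periodic function with $\eta(a)=a(\ell-a)$ for $0\le a<\ell$. Let $\eta_j$ be its value at the last position of run $j$, with $\eta_0=0$. Then $\eta_j$ counts the pairs of positions that share a block and are separated by the end of run $j$. The number of admissible pairs inside run $j$ is therefore
$$n_j=\tfrac12\big(r_j(r_j-\ell)+\eta_{j-1}+\eta_j\big).$$
Pairs in nonadjacent runs are all admissible and contribute zero to $\Psi_2$. Thus
$$\Psi_2=\sum_jn_j\ln\frac{n_j}{r_j^2}+\sum_j(r_jr_{j+1}-\eta_j)\ln\Big(1-\frac{\eta_j}{r_jr_{j+1}}\Big).$$

The flip affects only the terms involving the two long runs. As $L\to\infty$, each such term in the first sum equals a function of $r_j$ alone, plus
$$\tfrac12(1-\ln2)(\eta_{j-1}+\eta_j)+o(1).$$
Each such term in the second sum equals $-\eta_j+o(1)$. The boundary between the two long runs thus contributes $-\eta_j\ln2$ in total. The flip moves the last position of the run $0^L$ from $i-1$ to $i$ and leaves all other boundaries in place. Hence, on our event,
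$$\partial_i=V_L+\big(\eta(i)-\eta(i-1)\big)\ln2+o(1),$$
where $V_L$ does not depend on $i$.

The difference $\eta(i)-\eta(i-1)$ is $\ell-1$ for $i=1$ and $-(\ell-1)$ for $i=0$. If $x$ lies in the event for $i=1$, then $Tx$ lies in the event for $i=0$, and so
$$\partial_1(x)-\partial_0(Tx)=2(\ell-1)\ln2+o(1).$$
Since $\ell\ge2$, this contradicts (17) for large $L$. ∎
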